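Claude

*Autonomous unpublished manuscript*

Numerical Analysis

# Best average performance of stable sparse approximation in redundant dictionaries

**Abstract**

We ask how sparse an approximation can be when its coefficients must depend stably on the data. We optimize both the encoder and the dictionary, which consists of $M$ unit vectors of $\mathbb R^N$. The data are uniform on an isotropic symmetric convex body, and the error is measured in a normalized $\ell_p$ norm. Let $N$ and $\rho=M/N$ tend to infinity, with tolerance $\tau=\rho^{-T}$. For encoders with Lipschitz constant $\rho^{\lambda}$, $\lambda>0$, we prove that the sharp threshold for the number $K$ of non-zero coefficients is
$$\frac N{N-K}=1+T+\frac{(T-\lambda)_+^2}{2!}+\frac{(T-2\lambda)_+^3}{3!}+\cdots .$$
We also find the exponent of the probability of success below the threshold, and the law for more general moduli of continuity. A second result concerns fixed $\rho>1$, $p\ge2$, unconditional bodies of large enough dimension and Lipschitz constant $\tau^{-\alpha}$. As $\tau\to0$, the best mean value of $1-K/N$ then has order $(\log\log\frac1\tau)^{J-1}/(\log\frac1\tau)^{J}$, where $J=\lceil1/\alpha\rceil$.

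**Résumé**

**Performance moyenne optimale de l'approximation parcimonieuse stable.** Pour des données uniformes sur un corps convexe symétrique isotrope, nous calculons la meilleure parcimonie accessible à un codeur de régularité prescrite, le dictionnaire étant libre. La dimension et la redondance tendent vers l'infini ; la tolérance et la régularité sont mesurées en puissances de la redondance.

## Version française abrégée

Un codeur associe des coefficients à chaque donnée. Nous imposons à son module de continuité (2) la borne (5). Sous les hypothèses (4), en grande dimension et à grande redondance, le Théorème 1 montre que la série (6) détermine le seuil de parcimonie et l'exposant de la probabilité de succès. Le Théorème 2 traite la redondance fixe, pour des corps inconditionnels. Les bornes d'impossibilité reposent sur une inégalité d'entropie à chaque échelle. Elles sont atteintes en inscrivant les chiffres de certaines coordonnées dans le choix des atomes qui représentent les autres.

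## 1. Stable encoders and the evaluation of their performance

A dictionary is a matrix $A$ with $M\ge N$ columns $a_j\in\mathbb R^N$ of unit Euclidean length, called atoms. Its redundancy is $\rho=M/N$. Given a norm $\|.\|$ and a tolerance $\tau>0$, the sparsest approximation of $d\in\mathbb R^N$ solves
$$(\mathcal P_d):\qquad\text{minimize }\ \ell_0(u)=\#\{j:u_j\ne0\}\quad\text{subject to}\quad\|Au-d\|\le\tau .\tag{1}$$

Malgouyres and Nikolova [8,9] proposed to rate this model by $\mathbb P(\operatorname{val}(\mathcal P_d)\le K)$, with $d$ uniform on the ball of a norm. They showed that this probability is equivalent to $\overline C_K\tau^{N-K}$ when $\tau\to0$ and everything else is fixed. They asked for estimates at larger tolerances. They also suggested using average performance to tell apart the methods that replace $(\mathcal P_d)$ in practice.

Such a method is an *encoder*, that is, a Borel map $U:\mathbb R^N\to\mathbb R^M$. A minimizer of (1) may jump under a tiny change of $d$, whereas encoders built from linear maps and soft thresholdings are Lipschitz. We therefore classify encoders by their modulus of continuity. Writing $|x|_N=\|x\|_2/\sqrt N$ for vectors of any length, we set
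$$\omega_U(s)=\sup\{|U(x)-U(x')|_N:\ |x-x'|_N\le s\}.\tag{2}$$
For a given bound on $\omega_U$, we seek the largest value, over all dictionaries and encoders, of
$$\Pi(A,U)=\mathbb P\big(\ell_0(U(d))\le K\ \text{ and }\ \|AU(d)-d\|\le\tau\big).\tag{3}$$

Without a stability requirement, counting supports gives bounds valid for every dictionary [1,10], and [10] also bounds the necessary redundancy from above. The terms $1+T$ in our formula correspond to this counting and are not new. For Gaussian dictionaries, [11] compares $\ell_0$, $\ell_1$ and greedy methods by the replica method and by simulation.

Continuous encoders appear in the manifold widths of [4]. Lipschitz encoders and decoders appear in [2], and regularity constraints in analog compression are studied in [14]. These works limit the length of the code and allow nonlinear decoders, while here the code is sparse and the decoder is linear. For deep networks, continuity of the weights as functions of the target is known to lower the approximation rate [15]. Stability is also a known obstruction in optimization problems with a random matrix; see [6] and its references. We know of no earlier determination of its cost in sparsity over all dictionaries.

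## 2. Main results

Let $d$ be uniform on a symmetric convex body $\Omega\subset\mathbb R^N$. We assume that, for a fixed $c_0>0$,
$$\mathbb E|d|_N^2\le1,\qquad\operatorname{vol}\Omega\ge c_0^N,\qquad N^{-1}\|x\|_1\le\|x\|\le\|x\|_\infty\quad(x\in\mathbb R^N).\tag{4}$$
The first two conditions hold for suitably dilated $\ell_p$ balls. They hold with a universal $c_0$ whenever $d$ has identity covariance: this is the slicing theorem of Klartag and Lehec [7]. The third condition holds for $N^{-1/p}\|.\|_p$, $1\le p\le\infty$.

A *profile* is a nondecreasing 1-Lipschitz function $\psi:[0,\infty)\to\mathbb R$ with $\psi(0)<0$. An encoder is *$\psi$-stable* if
$$\omega_U(\rho^{-t})\le\rho^{-\psi(t)}\qquad\text{for all }t\ge0.\tag{5}$$
For $\psi(t)=t-\lambda$, this means that $U$ is $\rho^\lambda$-Lipschitz. Define
$$E_\psi(T)=1+\sum_{j\ge1}\operatorname{vol}\big\{(t_1,\dots,t_j)\in[0,T]^j:\ t_{i+1}\le\psi(t_i)\ \text{ for all }i<j\big\}.\tag{6}$$
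Since $\psi(t)\le t$, the $j$th term is at most $T^j/j!$. Hence $1+T\le E_\psi(T)\le e^T$. The function $E_\psi$ is strictly increasing. By dominated convergence, $E_{\psi+c}(T)$ is continuous in $(c,T)$ for $c\le-\psi(0)$.

**Theorem 1.** *Fix a profile $\psi$, $T>0$ and $\kappa\in(0,1)$, and define $T^*$ by*
$$E_\psi(T^*)=\frac1{1-\kappa}.$$
*Assume (4). Let $N\to\infty$ and $\rho\to\infty$, at any relative speed, with $K/N\to\kappa$ and $\tau=\rho^{-T}$. Let $\Pi_\psi$ be the supremum of (3) over all dictionaries with $M$ atoms and all $\psi$-stable encoders. Then*
$$\Pi_\psi\to1\quad\text{if }T<T^*,\qquad\qquad\Pi_\psi=\rho^{-(N-K)(T-T^*)+o(N)}\quad\text{if }T\ge T^*.\tag{7}$$

In the next result the redundancy stays bounded.

**Theorem 2.** *Fix $\rho_0>1$ and $\alpha>0$, and put $M=\lceil\rho_0N\rceil$, $J=\lceil1/\alpha\rceil$ and $L=\log(1/\tau)$. Assume that $\Omega$ is invariant under sign changes of the coordinates, that $\mathbb E d_i^2=1$ for all $i$, and that $|x|_N\le\|x\|\le\|x\|_\infty$. Let $\varepsilon^*$ be the supremum of $1-\mathbb E\,\ell_0(U(d))/N$ over all dictionaries with $M$ atoms and all $\tau^{-\alpha}$-Lipschitz encoders satisfying $\|AU(d)-d\|\le\tau$ on $\Omega$.*

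*There are $c,C,\tau_0>0$, depending only on $\rho_0$ and $\alpha$, such that for $\tau\le\tau_0$ and $N\ge L^{J+1}$,*
$$c\,\frac{(\log L)^{J-1}}{L^{J}}\le\varepsilon^*\le C\,\frac{(\log L)^{J-1}}{L^{J}}.\tag{8}$$
*The upper bound holds for every $N$.*

The proofs, given in Sections 5 and 6, proceed as follows.

(i) We compare the code of $d$ with that of a noisy copy. The atoms with large coefficients can be read from the copy. Thus the choice of atoms gives information on the noise only through those with small coefficients. This yields one entropy inequality at each scale.

(ii) Atoms with small coefficients are useless at coarser scales, where more information is then required. Chaining the inequalities produces (6).

(iii) Conversely, we discard a coordinate and store its digits in the choice of the atoms that represent other coordinates. Stability forces these atoms to have small coefficients, so the leading digits of those coordinates must be stored elsewhere, and so on. The $j$th term of (6) counts the $j$th generation.

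## 3. Interpretation of the results

(a) *Limitations.* Theorem 1 is exact only on the scale of powers of $\rho$. For a prescribed dictionary, only the upper bounds apply. If the Lipschitz constant is $\rho^{o(1)}$, Theorem 1 and (10) below show that $\Pi(A,U)\to0$ when $\kappa<1-e^{-T}$. We do not determine the optimum for a bounded Lipschitz constant.

(b) *Comparison with the sparsest approximation.* In the setting of Theorem 1, counting supports (Section 5.2) gives, for every dictionary,
$$\mathbb P(\operatorname{val}(\mathcal P_d)\le K)\le\rho^{K-(N-K)T+o(N)}.\tag{9}$$
Theorem 1 with $\psi\equiv-1$ shows that the resulting threshold $N/(N-K)=1+T$ is attained. The term $j=2$ of (6) equals $\int_0^T\psi_+$, so stability leaves this threshold unchanged exactly when $\psi(T)\le0$. For Lipschitz encoders this means $\rho^\lambda\ge1/\tau$. In Theorem 2, the exponent $J$ increases by one each time the Lipschitz constant drops below one of $\tau^{-1},\tau^{-1/2},\tau^{-1/3},\dots$

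(c) *The form of the probability.* Put $\tau^*=\rho^{-T^*}$. Up to a factor $\rho^{o(N)}$, formula (7) reads $\Pi_\psi=\min\{1,\tau/\tau^*\}^{N-K}$. For optimal pairs $(A,U)$, the power law of [8] thus persists until the probability saturates. Stability changes only its constant. Under (4), neither $\Omega$ nor $\|.\|$ affects $T^*$.

(d) *Conditioning versus complexity.* The encoders constructed for Theorem 1 use $O(N)$ arithmetic operations and roundings. When the dictionary can be designed, the threshold of $(\mathcal P_d)$ can therefore be approached quickly, but only by ill-conditioned encoders. For instance, a composition of $C$-Lipschitz layers, with $C>1$ fixed, needs at least $(1-o(1))\log(1/\tau)/\log C$ layers to reach it.

(e) *The $\ell_1$ method.* Let $d$ be standard Gaussian, and let $u$ minimize $\frac12\|Au-d\|_2^2+\mu\|u\|_1$ for a fixed $\mu>0$. In any dictionary, $\mathbb E\langle d,Au\rangle$ equals the expected rank of the active atoms [13]. If $\mathbb E|Au-d|_N^2\le\tau^2$, the Cauchy–Schwarz inequality then gives $\mathbb E\,\ell_0(u)\ge(1-\tau)N$. So this method saves a proportion at most $\rho^{-T}$ of the coefficients. The construction of Section 6 also applies to Gaussian data, and saves a proportion at least $e^{-T}$ for every $\lambda>0$.

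## 4. Two examples of profiles

### 4.1. Case $\psi(t)=t-\lambda$

Translating the variables in (6) turns each set into a simplex, and
$$E_\psi(T)=1+\sum_{j\ge1}\frac{(T-(j-1)\lambda)_+^j}{j!}.\tag{10}$$
This equals $1+T$ for $\lambda\ge T$ and tends to $e^T$ as $\lambda\to0$.

### 4.2. Case $\psi(t)=\nu t-\lambda$, with $0<\nu<1$

These encoders are Hölder of exponent $\nu$ at distances at most 1, with constant $\rho^\lambda$. The substitution $t_i=\nu^{i-1}t_i'$ gives
$$E_\psi(T)=1+\sum_{j\ge1}\frac{\nu^{j(j-1)/2}}{j!}\Big(T-\lambda\sum_{i=1}^{j-1}\nu^{-i}\Big)_+^j .$$
As $\lambda\to0$, this tends to the deformed exponential $\sum_{j\ge0}\nu^{j(j-1)/2}T^j/j!$.

### 4.3. The redundancy required by stability

Take $K/N\to0.9$ and Lipschitz constant $\tau^{-\alpha}$. The critical redundancy is $\tau^{-1/T}$, where $T$ makes (10) equal to 10 with $\lambda=\alpha T$.

| $\alpha$ | $\ge1$ | $1/2$ | $1/3$ | $\to0$ |
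|---|---|---|---|---|
| $1/T$ | 0.111 | 0.186 | 0.231 | 0.434 |

## 5. Proof of the upper bounds

We write $h$ for differential entropy and $H$ for discrete entropy, and use their elementary properties [3]. The vector $\xi$ is standard Gaussian in $\mathbb R^N$ and independent of $d$. With $u=U(d)$, set
$$y(x)=1-\frac1N\,\mathbb E\,\#\{j:|u_j|>x\},\qquad\Delta(s)=\frac{h(d+s\xi)-h(d)}N .$$
The function $y$ is nondecreasing and at most 1.

### 5.1. An inequality at each scale

**Lemma 3.** *Let $d$ be uniform on a bounded Borel set of positive volume. Assume that $|AU(d)-d|_N\le\tau$ almost surely and that $y(0)\ge0$. Let $0<b\le s\le\theta$ and $\beta,\gamma\in(0,1)$ satisfy $2\omega_U(s)\le\gamma\theta$. Put $z=y(3\theta)-y(0)+\gamma^2$. Then*
$$(1-\beta)\int_b^sy(x)\frac{dx}x\le z\log\frac{32\rho}{\beta z}+\gamma^2\log\frac sb+\Delta(s)+\frac{\tau^2}{2b^2}.\tag{11}$$

**Proof.** Put $Y=d+s\xi$, $R=s/b$ and
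$$S=\{j:|U_j(Y)|>2\theta\},\qquad S'=\{j:|u_j-U_j(Y)|>\theta\},$$
$$G=\{j\notin S:|u_j|>s\},\qquad F=\{j\notin S:0<|u_j|\le s\}.$$
Cutting the segment $[d,Y]$ into $\lceil|\xi|_N\rceil$ pieces gives $|u-U(Y)|_N\le(1+|\xi|_N)\,\omega_U(s)$. Also, an index of $F\cup G$ outside $S'$ satisfies $0<|u_j|\le3\theta$. Hence
$$\mathbb E\,\#S'\le\frac{4N\omega_U(s)^2}{\theta^2}\le\gamma^2N,\qquad\mathbb E(\#F+\#G)\le Nz.\tag{12}$$

*Side information.* Define $Z_j=\infty$ for $j\in G$ and $Z_j=0$ for $j\notin F\cup G$. For $j\in F$, round $u_j/b$ at random to one of its two neighbouring integers, without bias, and call the result $Z_j$. The roundings are independent given $(d,\xi)$. As in Maurey's method [12], this avoids any assumption on the angles between atoms.

Let $P$ be the orthogonal projector onto $\{a_j:j\in S\cup G\}^\perp$, and let $v=b\sum_{j\notin G}Z_ja_j$. Both are functions of $(Y,Z)$. We have
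$$P(d-v)=P\Big(d-Au+\sum_{j\in F}(u_j-bZ_j)a_j\Big),$$
so $\mathbb E\|P(d-v)\|_2^2\le N\tau^2+b^2Nz/4$.

We bound $h(d\mid Y,Z)$ by the cross-entropy with the Gaussian law of mean $(\mathrm{Id}-P)Y+Pv$ and covariance $s^2(\mathrm{Id}-P)+b^2P$. Since $\|(\mathrm{Id}-P)(d-Y)\|_2\le s\|\xi\|_2$, this gives
$$h(d\mid Y,Z)\le\frac N2\log(2\pi es^2)-\mathbb E[\operatorname{rank}P]\log R+\frac{N\tau^2}{2b^2}+\frac{Nz}8 .$$
On the other hand,
$$h(d\mid Y,Z)\ge h(d\mid Y)-H(Z)=\frac N2\log(2\pi es^2)-N\Delta(s)-H(Z).$$
As $\operatorname{rank}P\ge N-\#S-\#G$, we obtain
$$\mathbb E(N-\#S-\#G)\log R\le H(Z)+N\Big(\Delta(s)+\frac{\tau^2}{2b^2}+\frac z8\Big).\tag{13}$$

*The entropy of $Z$.* Put $\mu=z/(5\rho)\le1$. Consider the weights
$$w(0)=1,\qquad w(\infty)=\mu,\qquad w(k)=\mu\beta|k|^{\beta-1}R^{-\beta}\quad(1\le|k|\le\lceil R\rceil).$$
Their sum is at most $1+5\mu$. Therefore $H(Z)\le5\mu M-\sum_j\mathbb E\log w(Z_j)$.

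For $0<|u_j|\le s$, put $l_j=\log(s/\max\{b,|u_j|\})\in[0,\log R]$. If $j\in F$, then $|Z_j|\le2\max\{1,|u_j|/b\}$, and so
$$-\log w(Z_j)\le\log\frac2{\mu\beta}+\log R-(1-\beta)\,l_j .$$
This also holds when $Z_j=0$, because the right side is nonnegative. If $j\in G$, then $-\log w(Z_j)\le\log\frac2{\mu\beta}$. Insert these bounds in (13), and use (12) and $10e^{9/8}<32$:
$$\mathbb E\Big[(N-\#S-\#G-\#F)\log R+(1-\beta)\sum_{j\in F}l_j\Big]\le N\Big(z\log\frac{32\rho}{\beta z}+\Delta(s)+\frac{\tau^2}{2b^2}\Big).\tag{14}$$

We have $\#S+\#G+\#F=\ell_0(u)+\#\{j\in S:u_j=0\}$. Every $j\in S$ with $|u_j|\le s$ belongs to $S'$. The bracket in (14) is thus at least
$$(N-\ell_0(u))\log R+(1-\beta)\sum_{0<|u_j|\le s}l_j-\#S'\log R .$$
Since $l_j=\int_b^s\mathbf 1_{\{|u_j|\le x\}}\,dx/x$, its expectation is at least
$$N\Big(y(0)\log R+(1-\beta)\int_b^s\big(y(x)-y(0)\big)\frac{dx}x-\gamma^2\log R\Big).$$
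Together with $y(0)\ge0$, this proves (11). ∎

### 5.2. Upper bound in Theorem 1

*Two coverings.* The set $\Omega'=\Omega\cap\{|x|_N\le2\}$ has at least three quarters of the volume of $\Omega$. Take a maximal family of disjoint translates of $\Omega'$ centred in $\Omega$. They lie in $2\Omega$, so there are at most $2^{N+1}$ of them. By maximality, $\Omega$ is covered by $2^{N+1}$ balls of radius 4 for $|.|_N$.

Next, $\mathbb Z^N$ contains at most $2^N\binom{2N}N\le8^N$ points of $\ell_1$ norm at most $N$. Rounding towards zero shows that $\{e:\|e\|\le\tau\}$ is covered by $8^N$ cubes $\{\|e-e_0\|_\infty\le\tau\}$.

Inside one of the balls, the points within $|.|_N$-distance $\tau$ of an affine subspace of dimension $K$ have volume at most $C^N\tau^{N-K}$. Summing over balls, cubes and the $\binom MK\le\rho^{K+o(N)}$ supports proves (9).

*Conditioning on success.* Let $U$ be $\psi$-stable, and suppose that $\Pi(A,U)=\rho^{-ND}>0$. By the coverings, there are a vector $e_0$ and a Borel set $\Omega_0$, contained in one of the balls, such that
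$$\operatorname{vol}\Omega_0\ge\tfrac12(c_0/16)^N\rho^{-ND},$$
and such that $\ell_0(U(x))\le K$ and $|AU(x)-x-e_0|_N\le\tau$ on $\Omega_0$.

We apply Lemma 3 to the uniform law on $\Omega_0+e_0$ and to the encoder $U(\cdot-e_0)$. For this law, $y(0)\ge\varepsilon:=1-K/N$. For $s\le1$, the Gaussian bound on entropy gives $h(d+s\xi)\le\frac N2\log(34\pi e)$. Hence $\Delta(s)\le D\log\rho+O(1)$.

Put $f(t)=y(\rho^{-t})$ for $t\in\mathbb R$. This function is nonincreasing, with values in $[\varepsilon,1]$. Fix $\delta>0$. For $0\le t\le T$, choose
$$b=\tau,\quad s=\rho^{-t},\quad\theta=\tfrac13\rho^{\delta-\psi(t)},\quad\gamma=6\rho^{-\delta},\quad\beta=1/\log\rho .$$
These choices are admissible for large $\rho$, and $z\log\frac{32\rho}{\beta z}\le z\log\rho+O(\log\log\rho)$. Divide (11) by $\log\rho$. For large $\rho$, uniformly in $A$, $U$ and $t$, we get
$$\int_t^Tf\le f(\psi(t)-\delta)-\varepsilon+D+\delta .$$

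*Chaining the scales.* Put $T'=T-(D+\delta)/\varepsilon$, and suppose that $T'>0$. Since $\int_{T'}^Tf\ge D+\delta$,
$$f(\psi(t)-\delta)\ge\varepsilon+\int_t^{T'}f\qquad(0\le t\le T').\tag{15}$$
Taking $t=0$ gives $1\ge\varepsilon+\int_0^{T'}f$. Moreover, for every $v\ge0$,
$$f(v)\ge\varepsilon+\int_0^{T'}\mathbf 1_{\{v\le\psi(t)-\delta\}}f(t)\,dt.\tag{16}$$
Indeed, apply (15) at the smallest $t\in[0,T']$ with $v\le\psi(t)-\delta$, and use the monotonicity of $f$. If there is no such $t$, use $f\ge\varepsilon$.

Substituting (16) repeatedly into $1\ge\varepsilon+\int_0^{T'}f$ gives
$$1\ge\varepsilon\,E_{\psi-\delta}(T').$$
By continuity, $T'\le T^*+o(1)$ when $N,\rho\to\infty$ and then $\delta\to0$. The same bound is trivial if $T'\le0$. Therefore $D\ge(1-\kappa)(T-T^*)-o(1)$, uniformly in $A$ and $U$. ∎

### 5.3. Upper bound in Theorem 2

We first show that $\Delta(s)\le2s$. Let $(e_i)$ be the canonical basis. Adding the noise one coordinate at a time and using the data processing inequality gives
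$$N\Delta(s)\le\sum_i\big(h(d+s\xi_ie_i)-h(d)\big).$$
Given the other coordinates, $d_i$ is uniform on an interval $I$ of some length $l$. Comparison with the density $e^{-\operatorname{dist}(x,I)/s}/(l+2s)$ bounds the conditional entropy of $d_i+s\xi_i$ by $\log(l+2s)+s/(2l)$. The $i$th term is therefore at most $\frac52s\,\mathbb E[1/l]$.

Now $\mathbb E[1/l]$ is the volume of the projection of $\Omega$ on $e_i^\perp$, divided by $\operatorname{vol}\Omega$. By symmetry this projection equals $\Omega\cap e_i^\perp$, so $\mathbb E[1/l]$ is the density of $d_i$ at 0. An even log-concave density of variance 1 is at most $1/\sqrt2$ [5]. Hence $\Delta(s)\le2s$.

We must bound $y(0)$, and may assume that $y(0)\ge L^{-J}$. Put
$$a=\frac{1-(J-1)\alpha}{2J+1}>0,\qquad b_j=\tau^{1-(j-1)\alpha-(2j-1)a},\qquad y_j=y(b_j).$$
For $1\le j\le J$ and small $\tau$, apply Lemma 3 with
$$b=b_j,\quad s=\tau^{-a}b_j\le\tau^a,\quad\theta=b_{j+1}/3,\quad\gamma=6\tau^a,\quad\beta=1/2 .$$
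The left side of (11) is at least $aLy_j/2$. Its last three terms are $O(\tau^a)=o(L^{-J})$. Also $z\le y_{j+1}$, and $z\log(64\rho/z)$ increases on $(0,1]$. Thus
$$\frac{aL}4\,y_j\le y_{j+1}\log\frac{64\rho}{y_{j+1}} .$$
The right side is at most $\log(64\rho)$ for $j=J$, and at most $y_{j+1}\log(64\rho L^J)$ for $j<J$. It follows that $y(0)\le y_1\le C(\log L)^{J-1}L^{-J}$. ∎

## 6. Proof of the lower bounds

### 6.1. A dictionary that stores digits

Fix integers $p,q\ge1$ and $B\ge2$. For $1\le k\le p$, fix $q_k\in\{1,q\}$ and an integer $\sigma(k)$ with $0\le\sigma(k)<k$.

A *chain* is a nonempty sequence $(k_1,\dots,k_j)$ in $\{1,\dots,p\}$ with $k_{i+1}\le\sigma(k_i)$. Its *weight* is $1/(q_{k_1}\cdots q_{k_j})$. Let $r=q^{j_0}$, where $j_0$ is the greatest length of a chain. Let $n_k$ be $r$ times the total weight of the chains ending at $k$, and put $n=r+\sum_kn_k$. The $n_k$ are positive integers, so $p\le n$. They satisfy
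$$q_kn_k=r+\sum_{k':\,\sigma(k')\ge k}n_{k'}.\tag{17}$$
For $\eta\in(0,1)$, put
$$s_k=4\sqrt{n/\eta}\;B^{-k}\quad(0\le k\le p),\qquad\Gamma=\prod_{k=1}^p\big(1+3B^{1+\sigma(k)-k}\big).$$

**Proposition 4.** *Let $d$ be any random vector with $\mathbb E|d|_N^2\le1$. Let $g\ge1$ be an integer such that $gn\le N$ and $M\ge N+1+g\sum_kn_k(9B)^{q_k}$. There is a random pair $(A,U)$, independent of $d$, which always satisfies $\|AU(x)-x\|_\infty\le\tau$ for all $x\in\mathbb R^N$ and*
$$\omega_U(s)\le\frac{C\,\Gamma n^4}\eta\Big(s+\sum_{k=1}^ps_{\sigma(k)}\min\{1,s/s_k\}\Big),\tag{18}$$
*where $C$ is universal. Moreover, there is a random variable $X\ge0$ with $\mathbb EX\le\eta N$ such that*
$$\mathbb P\big(\ell_0(U(d))\le N+1-gr+X\ \big|\ X\big)\ge\min\{1,\tau/(2s_p)\}^{gr}.\tag{19}$$

**Proof.** Select $g$ disjoint blocks of $n$ coordinates. The remaining coordinates are represented exactly in the canonical basis. We describe one block, and normalize the atoms at the end.

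*The atoms.* Split the block into $r$ *roots* and sets $I_1,\dots,I_p$ with $\#I_k=n_k$. Give level $p$ to the roots and level $\sigma(k)$ to the elements of $I_k$. Let $D_k$ be the set of coordinates of level at least $k$. It is disjoint from $I_1\cup\dots\cup I_k$.

By (17), there is a map $\pi_k:D_k\to I_k$ whose fibres have $q_k$ elements. Put $\delta_k=s_k/(3s_{\sigma(k)})$. The atoms are the canonical vectors and
$$a_{i,m}=e_i+\delta_k\sum_{j\in\pi_k^{-1}(i)}m_je_j,\qquad i\in I_k,\quad m_j\in\{0,\dots,9B-1\}.$$
Note that $\delta_km_j\le3B^{1+\sigma(k)-k}\le3$.

*The digits.* Let $\vartheta_1,\dots,\vartheta_p$ be independent and uniform on $[0,1)$. This is the usual dithering of quantization theory. Let $\tilde d$ be the restriction of the datum to the block, and put $x^0=\tilde d+2s_0(1,\dots,1)$.

Suppose that $x^0\in[s_0,3s_0]^n$. At stage $k=1,\dots,p$, for each $j\in D_k$ and with $i=\pi_k(j)$, set
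$$w_j=\delta_kx_i^{k-1},\qquad\varphi_{k,j}=\frac{x_j^{k-1}-s_k}{w_j}-\vartheta_k,\qquad m_j=\lfloor\varphi_{k,j}\rfloor,\qquad x_j^k=x_j^{k-1}-m_jw_j .$$
The coordinates outside $D_k$ are unchanged.

We claim that after stage $k$, a coordinate of level $l$ lies in $[s_{\min(k,l)},3s_{\min(k,l)}]$. If this holds after stage $k-1$, then $w_j\in[s_k/3,s_k]$ and $0\le\varphi_{k,j}<9B$. Hence $m_j$ is an allowed digit, and
$$x_j^k=s_k+w_j(\vartheta_k+\varphi_{k,j}-m_j)\in[s_k,3s_k].$$
The claim follows by induction.

Define a coefficient vector $V_k$ as follows. For $i\in I_1\cup\dots\cup I_k$, it puts $x_i^k$ on the atom $a_{i,m}$ given by the digits of the corresponding stage. For every other $j$, it puts $x_j^k$ on $e_j$. Since
$$\sum_{i\in I_k}x_i^{k-1}(a_{i,m}-e_i)=x^{k-1}-x^k,$$
each $V_k$ represents $x^0$ exactly. As $s_{k-1}\le s_{\sigma(k)}$, the claim also gives
$$\|V_k-V_{k-1}\|_1\le6n\,s_{\sigma(k)}.\tag{20}$$

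*Removing the jumps.* Put $\gamma=\eta/(8n^2)$ and
$$\chi_0=\min\big\{1,(2-2\|\tilde d\|_\infty/s_0)_+\big\},\qquad\chi_k=\min\Big\{\chi_{k-1},\ \gamma^{-1}\min_{j\in D_k}\operatorname{dist}(\varphi_{k,j},\mathbb Z)\Big\}.$$
Let $W_k=\chi_k(V_k-V_{k-1})$ on the cube $[s_0,3s_0]^n$. Outside the cube, let $\chi_k=0$ and $W_k=0$. The vector $V_0$ is defined everywhere, and we set
$$V=V_0+\sum_{k=1}^pW_k .$$
Then $V$ represents $x^0$ exactly and has at most $2n$ non-zero entries. If $\chi_p=1$, then $V=V_p$.

Each $W_k$ is continuous. Indeed, where $\chi_k>0$, the digits of the first $k$ stages are locally constant. At a point where $\chi_k=0$, let $k'$ be the first index with $\chi_{k'}=0$. The digits of earlier stages are locally constant, so $\chi_{k'}$ is continuous at that point. We conclude from $0\le\chi_k\le\chi_{k'}$ and (20).

Call *cell* the set of points of the cube that have prescribed digits. Once the earlier digits are fixed, $x^{k-1}$ is linear in $x^0$, and each digit of stage $k$ is specified by two affine inequalities. The cells are therefore convex, and there are finitely many of them.

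On a cell, the linear map $x^0\mapsto x^k$ has norm at most $\Gamma$ in $\ell_\infty$. Furthermore $w_j\ge s_k/3$ and $0\le(x_j^{k-1}-s_k)/x_i^{k-1}\le3$. Differentiation shows that $\varphi_{k,j}$ is $12\Gamma/s_k$-Lipschitz there, so $\chi_k$ is $12\Gamma/(\gamma s_k)$-Lipschitz. With (20), the Lipschitz constant of $W_k$ on a cell, from $\ell_\infty$ to $\ell_1$, is at most $74n\Gamma s_{\sigma(k)}/(\gamma s_k)$.

A segment meets each cell in an interval and $W_k$ is continuous, so this constant is valid globally. Using (20) again,
$$\|W_k(x)-W_k(x')\|_2\le\frac{74n\Gamma}\gamma\,s_{\sigma(k)}\min\{1,\|x-x'\|_2/s_k\}.\tag{21}$$

*Discarding the roots.* For every root $j$ of every block, draw $\zeta_j$ independently and uniformly in $[s_p,3s_p]$. Replace the coefficient $v_j$ of $e_j$ in $V$ by its shifted soft threshold
$$\operatorname{sign}(v_j-\zeta_j)\,(|v_j-\zeta_j|-\tau)_+ .$$
Add one further atom, always used with coefficient 1:
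$$\sum_{j\text{ root}}\zeta_je_j-2s_0\sum_{j\text{ in a block}}e_j .$$
The error is now at most $\tau$ on the roots and zero elsewhere.

Normalize the atoms, and complete the dictionary with unused ones. Normalization multiplies each non-constant coefficient by at most $\sqrt{1+9n}$. Soft thresholding is 1-Lipschitz. Summing the squares of (21) over the $g\le N$ blocks, and then using the triangle inequality in $k$, proves (18).

*Sparsity.* Call a block *bad* if $\chi_p<1$, and let $X$ be $2n$ times the number of bad blocks. The expected number of coordinates with $|d_j|>s_0/2$ is at most $4N/s_0^2$. Given $d$ and the earlier dithers, each $\varphi_{k,j}$ is uniform modulo 1. There are at most $pN\le nN$ of these variables. Hence
$$\mathbb EX\le2n\big(4N/s_0^2+2\gamma nN\big)=\eta N .$$
In a good block, $V=V_p$ and the root coefficients lie in $[s_p,3s_p]$. Given $d$ and the dithers, thresholding cancels them independently, each with probability at least $\min\{1,\tau/(2s_p)\}$. If it cancels them all, each good block uses $n-r$ atoms. This proves (19). ∎

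The non-zero coefficients of this encoder are computed in $O(pN)$ operations.

### 6.2. Lower bound in Theorem 1

Fix $T'\in(0,T^*)$. Choose $q\ge2/|\psi(0)|$ so large that, with $p=\lceil qT'\rceil$,
$$E_{\psi+2/q}(p/q)<\frac1{1-\kappa}.$$
Take
$$q_k=q,\qquad\sigma(k)=\max\{0,\lfloor q\psi(k/q)\rfloor+1\},\qquad B=\big\lfloor(\rho/2)^{1/q}/9\big\rfloor .$$
Since $q\psi(k/q)\le k-2$, we have $\sigma(k)<k$.

To a chain associate the cube $\prod_i((k_i-1)/q,\,k_i/q]$, whose volume is the weight of the chain. On this cube,
$$t_{i+1}\le\sigma(k_i)/q\le\psi(t_i)+2/q .$$
It follows that $n/r\le E_{\psi+2/q}(p/q)<1/(1-\kappa)$.

Fix $\delta\in(0,1/2)$ with $1-\kappa+\delta<r/n$. Take $\eta=\delta^2$ and $g=\lceil(1-\kappa+\delta)N/r\rceil$. For large $N$ and $\rho$ we have $gn\le N$, and at most $N+1+N\rho/2\le M$ atoms are needed. So Proposition 4 applies.

The numbers $p$, $n$ and $\eta$ are fixed, $\Gamma\le4^p$, and $s_k$ is of order $\rho^{-k/q}$. Since $\sigma(k)/q>\psi(k/q)$, we have, uniformly in $t\ge0$,
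$$s_{\sigma(k)}\min\{1,\rho^{-t}/s_k\}=o(1)\,\rho^{-\psi(k/q)-(t-k/q)_+}\le o(1)\,\rho^{-\psi(t)} .$$
Also $\rho^{-t}\le\rho^{\psi(0)}\rho^{-\psi(t)}$. By (18), $U$ is $\psi$-stable for large $\rho$.

For large $N$ we have $N+1-gr\le K-\delta N/2$. Markov's inequality gives $\mathbb P(X>\delta N/2)\le2\delta$. By (19), some realization of $(A,U)$ satisfies
$$\Pi(A,U)\ge(1-2\delta)\min\{1,\tau/(2s_p)\}^{gr},\qquad\text{where }s_p=O(\rho^{-T'}).$$
If $T<T^*$, choose $T'>T$. The minimum is then eventually 1, and we let $\delta\to0$. If $T\ge T^*$, we obtain
$$\Pi_\psi\ge\rho^{-(1-\kappa+\delta)(T-T')N-o(N)} .$$
Letting $\delta\to0$ and $T'\to T^*$ completes the proof of Theorem 1. ∎

### 6.3. Lower bound in Theorem 2

Since $\alpha\ge1/J$, it suffices to treat $\alpha=1/J$. Throughout, $\tau$ is small. Put $Q=L^J/(\log L)^{J-1}$ and take
$$B=2,\qquad q=\lfloor(\log L)/6\rfloor,\qquad\eta=L^{-J-1},$$
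$$p=\big\lceil\log_2(L^{6J+7}/\tau)\big\rceil,\qquad l=\big\lfloor\log_2(L^{-6J-7}\tau^{-1/J})\big\rfloor,\qquad\sigma(k)=(k-l)_+ .$$
Set $q_k=1$ for $k\le l$ and $q_k=q$ for $k>l$. Then $18^q\le\sqrt L$, $0<p-Jl=O(\log L)$ and $\Gamma\le\exp(6+6p2^{-l})=O(1)$.

An interval of $p'$ consecutive integers contains at most $(p'-(j-1)l)_+^j$ chains of length $j$. In particular, chains have length at most $J+1$, and $r\le q^{J+1}$. Only the last element of a chain can be at most $l$, so a chain of length $j$ has weight at most $q^{1-j}$. Therefore
$$\frac nr\le1+\sum_{j=1}^Jp^jq^{1-j}+O\big((\log L)^{J+1}\big)=O(Q),\qquad\frac1r\sum_{k>l}n_k=O\big(L^{J-1}+(\log L)^J\big).$$
Consequently, $n$ and $\sum_kn_k18^{q_k}$ are both at most $C'rQ$, where $C'$ depends only on $J$. Note that $C'rQ=o(L^{J+1})$.

Take
$$g=\Big\lfloor\frac{\min\{1,\rho_0-1\}\,N}{2C'rQ}\Big\rfloor .$$
Since $N\ge L^{J+1}$, Proposition 4 applies, and $gr\ge c'N/Q$ for some $c'=c'(\rho_0,J)>0$. By (18), the Lipschitz constant of $U$ is
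$$O(n^52^l/\eta)=O(L^{6J+6}\,2^l)=o(\tau^{-1/J}).$$
Moreover $2s_p\le8L^{J+1}2^{-p}\le\tau$, so the probability in (19) equals 1. Some realization of $(A,U)$ therefore satisfies
$$\mathbb E\,\ell_0(U(d))\le N+1-gr+\eta N\le N\Big(1-\frac{c'}{2Q}\Big).$$
This completes the proof of Theorem 2. ∎
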